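# A Note on Removing a Stage from a Stochastic Program with Independent Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Walkup and Wets separated three-stage from two-stage stochastic linear programs by the form of their decision rules. It is shown here that a separation occurs at every number of stages, even for independent random data. For each $T\ge2$ an inventory-type program is given with $T+1$ stages and $O(T)$ variables per stage. On suitable sets of $N$ scenarios, any $T$-stage linear program which exactly reproduces its first decision, or its optimal value, for all scenario probabilities needs $N^{\nu}$ variables or constraints in some stage, where $\nu=\nu(T)>0$. The shorter program may observe any fixed number of independent draws per stage, and its coefficients may depend arbitrarily on the draws, but not on the probabilities. Size $O(N)$ is sufficient. Fixed, countably supported distributions are then constructed under which programs with rational coefficients and random right-hand sides acquire new optimal second-stage decision rules with each additional stage.

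---

Walkup and Wets [13] proved that two-stage programs with random right-hand sides admit piecewise linear optimal decision rules. They also gave a three-stage inventory problem, with independent random variables, whose unique optimal rule follows a parabola. Thus a third stage can do something which no enlargement of a two-stage program can do. Does the same hold for a fourth stage, and for every later one? Piecewise linearity is of no use in deciding this. As is pointed out at the end of [13], for finite distributions it does not even distinguish two stages from three.

The answer will be shown to be affirmative in two senses. First, if a reformulation is to be exact for all probabilities on a finite scenario set, and uses a fixed number of draws per stage, then removing one stage can force its size to grow as a power of the number of scenarios. Second, for certain fixed discrete distributions, the class of optimal rules of programs with rational coefficients and random right-hand sides grows strictly with the number of stages. Both proofs rest on one property of linear programs on trees: when the probabilities are widely separated, each stage adds only one alternation of "and" and "or" to the description of an optimal basis.

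The classical results on the form of decision rules are surveyed in [7]. Hardness results such as those of [4] concern the work of solving a program, rather than the existence of a reformulation. The nearest lower bounds appear to be those on the dimension of a loss function whose minimizer determines a given statistic, obtained in [10] and [5] for convex losses and in [2] for losses with several observations. These involve a single expectation, and so correspond to reformulations with two stages. The passage from alternation to circuits, followed by diagonalization, is borrowed from [6] and [12], and the circuit lower bound used is Håstad's [8].

Let $p$ be a positive probability distribution on a bounded, finite or countable set $\Xi$ of *scenarios*. In a $T$-stage program nothing is observed before the first stage, and $k\ge 1$ new independent draws from $p$ are observed before each later stage. A *node* $u$ of stage $t$ is a list of $k(t-1)$ draws. It has probability $p(u)$ and, if $t>1$, a parent $u^-$. The program is

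$$
\begin{aligned}
\min\ &\sum_u p(u)\,c_uy_u\\
&A_uy_u+B_uy_{u^-}\le b_u,\qquad y_u\ge0,
\end{aligned}\tag{1}
$$

with no term in $y_{u^-}$ at the root. The real data $A_u,B_u,b_u,c_u$ may depend on $u$ in any manner, but they do not depend on $p$. The *width* is the largest number of variables, or of inequalities, at a node. The program is *solvable* if the minimum is finite and attained. When $\Xi$ is infinite, decisions are required to be integrable.

The program has *random right-hand sides* if $A_u,B_u,c_u$ depend only on the stage and, in each stage, $b_u$ is an affine function of the latest draws. Older decisions and draws can be carried forward by additional variables.

The example is the following program $P_T(s)$, where $T\ge1$ and $s>0$. For $t=1,\dots,T$ an amount $x_t\in[0,s]$ is purchased, after which one draw $(\alpha_t,\beta_t)$ from a distribution in the plane is observed. Put $\alpha_0=-(2T+1)s$. In stage $T+1$ one pays

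$$
\begin{aligned}
&\sum_{t=1}^{T}\max\{x_t,\ |\alpha_T+2ts|\}\\
+&\sum_{t=1}^{T-1}\max\{s-x_t-x_{t+1},\ |\beta_t-\alpha_{t-1}|,\ |\alpha_T+(2t+1)s|\}\\
+&\ \max\{s-x_T,\ |\beta_T-\alpha_{T-1}|\}.
\end{aligned}\tag{2}
$$

One may think of a commodity which keeps for two periods and is held against a requirement $s$, with each purchase and each shortage subject to a random minimum charge. With one variable for each maximum, $P_T(s)$ is a $(T+1)$-stage program with random right-hand sides and width $O(T)$.

A program (1) on a finite planar set $\Xi$ will be said to *imitate* $P_T(1)$ if it is solvable for every positive $p$ and at least one of the following holds:

(a) The two optimal values agree for every positive $p$.

(b) Some map, not depending on $p$, sends each of its optimal first-stage decisions to an optimal $x_1$, for every positive $p$.

For $T\ge2$ there is always a $T$-stage imitation of width $O(|\Xi|+T)$ with $k=2$. Its first stage chooses $x_1$ together with a value of $x_2$ for each scenario, and its second stage observes two draws and selects the appropriate value. The first result is that polynomial growth cannot be avoided.

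**THEOREM 1.** *For every $T\ge2$ there is $\nu>0$ with the following property. For each $k$ there are arbitrarily large finite sets $\Xi$ of integer points on which every $T$-stage program (1) that uses $k$ draws per stage and imitates $P_T(1)$ has width at least $|\Xi|^{\nu}$.*

Three lemmas are needed. In them $T\ge1$ and $k$ are fixed, and $D=kT$.

Take the complete $m$-ary tree of depth $T$, where $m\ge2$. Its members will be called *vertices*, to distinguish them from the nodes of a program. Give the root the label $\lambda=-(2T+1)$, and give the other vertices the labels $2,3,4,\dots$. The *rare* scenarios are of two kinds:

- the point $s(\lambda(\tau),\lambda(\tau'))$ for each nonroot vertex $\tau$ with parent $\tau'$, which will be identified with $\tau$;
- the *switches* $s(-i,1)$, for $2\le i\le2T$.

A further scenario $(\alpha,\beta)$ is *idle* if $|\alpha+is|\ge s$ for $2\le i\le 2T$ and $|\beta-\lambda(\tau)s|\ge s$ for every vertex $\tau$.

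Distribute the successive powers of $D+1$ in the following order: one to each nonroot vertex, then one to each of the switches $2T,2T-1,\dots,2$, and then a second one to each leaf. Let $w$ assign a bit to each leaf. A leaf uses its first power if its bit is 1 and its second power otherwise. A rare scenario using the power $e$ receives probability $\theta^{e}$, where $\theta>0$ is small.

A monomial $M$ in the rare probabilities then has a value $\theta^{e_w(M)}$. By uniqueness of expansions in base $D+1$, distinct monomials of degree at most $D$ have distinct exponents. Hence, *for any finite list of nonzero polynomials of degree at most $D$, all sufficiently small $\theta$, and all $w$, each polynomial has the sign of its nonzero term of least exponent.*

For a vertex $\tau$ of depth $T-1$, let $F_\tau=1$ if some child has bit 1. For a vertex of smaller depth, let $F_\tau=1$ if some child $\tau''$ has $F_{\tau''}=0$. In the remaining cases let $F_\tau=0$. Write $F(w)$ for the value at the root. By De Morgan's laws, $F$ is the formula with $T$ alternating layers of OR and AND gates of fan-in $m$ and an OR at the top, applied to $w$ or to its complement.

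**LEMMA 1.** *If $\theta<1/(m+1)$ and all scenarios which are not rare are idle, then $x_1=sF(w)$ in every optimal solution of $P_T(s)$.*

*Proof.* Let $q_i$ be the probability of switch $i$, and put $q_1=0$ and $q_{2T+1}=1$. Fix an optimal solution. We show by backward induction that $x_t=sF_\tau$ at the node whose $t-1$ draws form the path from the root to $\tau$.

The first entry of each maximum in (2) is at most $s$. In the maxima involving this particular decision, every other entry is either zero or at least $s$. Hold all other purchases fixed. Apart from a positive factor and an additive constant, the expected cost is

$$
q_{2t-1}(s-x_{t-1}-x_t)^+ +q_{2t}\,x_t+q_{2t+1}\,\pi\,(s-x_t), \tag{3}
$$

the first term being absent for $t=1$. If $t=T$, then $\pi$ is the total probability of the children of $\tau$. If $t<T$, the induction hypothesis shows that $\pi$ is the total probability of those children at which $F$ vanishes.

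Suppose $F_\tau=1$. For $t=T$, a leaf with bit 1 is more probable than switch $2T$. For $t<T$, the powers of a child and of switch $2t+1$ add up to less than the power of switch $2t$. In both cases $q_{2t+1}\pi>q_{2t}$. Thus (3) is strictly decreasing, and $x_t=s$.

Suppose $F_\tau=0$. Then either $\pi=0$, or $t=T$ and every child uses its second power. Hence $q_{2t-1}+q_{2t+1}\pi\le(m+1)\theta q_{2t}<q_{2t}$. Thus (3) is strictly increasing, and $x_t=0$. ∎

Now consider any $T$-stage program (1) of width $n$, and add a slack variable to each inequality. Let $L(u,\eta)$ be the linear program formed by the rows, variables and cost terms of the subtree of $u$, with $y_{u^-}$ fixed at $\eta$.

A *core* at $u$ consists of two things:

- a set $K$ of at most $(n+1)^{T-1}$ nodes of this subtree, which contains $u$ and the parent of each of its other members;
- a set of variables of $K$ whose columns form a nonsingular square matrix in the rows of $K$.

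Its *exits* are the nodes outside $K$ whose parents lie in $K$. A core, together with a basis for the subtree of each exit, gives a block triangular basis of $L(u,\eta)$. The converse follows from a count of the kind familiar in basis partitioning [1]. Related bounds, independent of the number of scenarios, are known for integer programs [3].

**LEMMA 2.** *Every basis of $L(u,\eta)$ consists of a core at $u$ and bases for the subtrees of its exits.*

*Proof.* Let $\Delta(v)$ be the number of rows in the subtree of $v$ less the number of basic variables in that subtree. The columns of these variables are independent and vanish outside these rows, so $\Delta(v)\ge0$. Also $\Delta(u)=0$. Let $K$ consist of $u$ and all nodes reached from it by descending only to nodes with $\Delta>0$.

A node has at most $n$ more variables than rows. Hence the sum of $\Delta$ over the children of $v$ is at most $\Delta(v)+n$, which is at most $(n+1)\Delta(v)$ if $\Delta(v)>0$. It follows that the sum of $\Delta$ over the members of $K$ lying $i\ge1$ levels below $u$ is at most $n(n+1)^{i-1}$. Summing gives $|K|\le(n+1)^{T-1}$.

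At the exits $\Delta=0$. The basis matrix is therefore block triangular with square diagonal blocks, one for $K$ and one for each exit, and each block must be nonsingular. ∎

The core just constructed will be called *the* core of the basis. Repeated use of the lemma leads from $u$ to any given descendant through a *chain* of at most $T$ cores. The basic solution at that descendant is found by solving the square systems of the chain in succession.

Some classes of Boolean functions of $w$ are needed next. For $r\ge1$, let $\Sigma_0[r]=\Pi_0[r]$ consist of the functions depending on at most $2D$ bits. Let $\Sigma_{j+1}[r]$ consist of the disjunctions of at most $2^r$ members of $\Pi_j[r]$, and $\Pi_{j+1}[r]$ of the conjunctions of at most $2^r$ members of $\Sigma_j[r]$.

Negation exchanges $\Sigma_j[r]$ and $\Pi_j[r]$, and both are contained in each class of index $j+1$. For $j\ge1$, a disjunction of $2^r$ members of $\Sigma_j[r]$ lies in $\Sigma_j[2r]$. For $j\ge2$, the distributive law places a conjunction of $H$ members of $\Sigma_j[r]$ in $\Sigma_j[Hr]$. The dual statements also hold.

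The following theorem is due to Håstad [8]. It also follows, on fixing some variables, from Theorem 6 of [11].

> For each $j\ge2$ there is $\gamma'>0$ such that, given any fixed bound on the fan-in of the bottom gates, the following holds for all large $m$. The read-once formula with $j$ alternating layers of AND and OR gates of fan-in $m$ is not computed by any AND–OR circuit of depth $j$, with negations allowed at the inputs, which obeys that bound and has at most $2^{m^{\gamma'}}$ gates.

It implies that there is $\gamma>0$, depending only on $T$, such that

$$
F\notin\Pi_T[m^{\gamma}]\quad\text{for all large } m. \tag{4}
$$

Indeed, by writing the functions of $2D$ bits in the appropriate normal form, one obtains for any member of $\Pi_T[r]$ a circuit of depth $T+1$ with an AND at the top, bottom fan-in at most $2D$, and $2^{Tr+O(1)}$ gates. If $F$ had such a circuit, merging the top gates of $m$ copies on disjoint variables would give a circuit of the same depth for the formula with $T+1$ layers. Thus $\gamma=\gamma'/2$ will do.

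**LEMMA 3.** *Let $\Xi$ consist of the rare scenarios and $h$ others, and put $N=|\Xi|$. Let $p_w$ be obtained from a fixed positive distribution on the $h$ others by taking the rare masses from one specified scenario. Consider a $T$-stage program (1) on $\Xi$ of width $n$. For all $\theta$ below a positive bound which does not depend on the right-hand sides, the following is true.*

*If the program is solvable for every $p_w$, it has basic optimal solutions $y(w)$ such that any Boolean function of $w$ determined by the values of $y(w)$ at $T2^D$ or fewer prescribed nodes belongs to $\Pi_T[r]$. Here*

$$
r=C(n+1)^{T^2}\log N, \tag{5}
$$

*and $C$ depends only on $T$, $k$ and $h$.*

*Proof.* Throughout, $C$ denotes various constants depending only on $T,k,h$.

Increase the right-hand sides by small generic amounts, the same for all $w$. The perturbed program is solvable, all its basic solutions are nondegenerate, and every basis feasible for it is feasible for the original program.

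Define *situations* $(u,\eta)$ recursively. The root, with no incoming vector, is a situation. A situation $(u,\eta)$ and a core at $u$ determine values for the variables of the core, using the perturbed right-hand sides. Each exit, paired with the resulting decision at its parent, is a *successor* situation. Any basis of a situation's program $L(u,\eta)$ extends to a basis of the whole program with the same values, by adding the cores which led to it and slack variables elsewhere. Hence $L(u,\eta)$ is nondegenerate. Its feasibility does not depend on $w$. If feasible it is solvable, since a ray of negative cost would extend by zeros to the whole program.

Order the variables so that those of a node precede those of its descendants. In a feasible situation, minimize first the cost and then the variables in this order. The result is a unique vertex with a unique basis. This basis and its core will be called *canonical*.

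For any basis, raising one nonbasic variable by a unit while keeping the others at zero defines an edge direction $d$, whose cost is $G=\sum_vp_w(v)c_vd_v$, slack variables having zero cost. By nondegeneracy, a feasible basis is canonical if and only if $(G,d)$ is lexicographically positive for all its edge directions.

An edge direction of an exit subtree, extended by zeros, is an edge direction of the full basis. Therefore the canonical basis restricts to the canonical basis of each successor. It follows that a core $\kappa$ is canonical in a feasible situation if and only if both of the following hold:

(i) Its values are nonnegative, its successors are feasible, and $\Delta>0$ at its nodes other than $u$, where $\Delta$ is computed with value zero at the exits.

(ii) When $\kappa$ is completed by the canonical bases of its successors, $(G,d)$ is lexicographically positive for each nonbasic variable at a node of $\kappa$.

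Condition (i) does not involve $w$, and only cores satisfying it need be considered. Condition (ii) comprises at most $H=(n+1)^T$ tests. In each test, $d$ can be nonzero in an exit subtree only if it is nonzero at the parent of that exit. The first nonzero component of $d$ thus lies in the core and is determined by $\kappa$. So each test is either $G>0$ or $G\ge0$, and which of the two does not depend on $w$.

There are at most $TN^D$ nodes, with at most $2n$ variables each, so the number of cores at a node is at most $2^{CH\log N}$. We claim that, for a feasible situation in stage $T+1-j$, the event "$\kappa$ is canonical" belongs to $\Sigma_j[r_j]$, where $r_j=CH^j\log N$.

For $j=1$ the event is constant, since $w$ only multiplies the objective by a positive number. Assume the claim for all indices up to $j$, and consider one test for a core in stage $T-j$. Expand its cost as a polynomial of degree at most $D$ in the rare probabilities,

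$$G=\sum_M G_M\,M .$$

Only finitely many polynomials arise from all bases and edges, and they do not depend on the right-hand sides. For sufficiently small $\theta$, therefore, $G>0$ is equivalent to

$$
\bigvee_M\Big[\,G_M>0\ \wedge\ \bigwedge_{M'}\big(G_{M'}=0\ \vee\ e_w(M')\ge e_w(M)\big)\Big]. \tag{6}
$$

A node contributes to $G_M$ only if each of its rare draws occurs in $M$. There are at most $T(D+h)^D$ such nodes. At each of them $d$ is determined by $\kappa$ and by the chain of canonical cores leading to it from an exit. Hence $G_M$ is determined by a list of at most $C$ cores of later stages.

Any condition on $G_M$ is accordingly a disjunction, over the lists which satisfy it, of the statement that each listed core is canonical in the situation fixed by its predecessors. For $j\ge2$ the induction hypothesis places this condition in $\Sigma_j[Cr_j]$. The same applies to its negation, so the condition also lies in $\Pi_j[Cr_j]$. For $j=1$ it is constant.

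A comparison of two exponents depends on at most $2D$ bits, and there are at most $(N+1)^D$ monomials. Consequently each square bracket in (6) lies in $\Pi_j[Cr_j]$. So does the event $G=0$, which says that all coefficients vanish. Each test therefore lies in $\Sigma_{j+1}[Cr_j]$, and the conjunction of at most $H$ tests lies in $\Sigma_{j+1}[CHr_j]$. This proves the claim.

Let $y(w)$ be the solution of the unperturbed program given by the canonical basis at the root. It is feasible and has nonnegative reduced costs, so it is optimal. For $T=1$ it is constant. For $T\ge2$ its values at the prescribed nodes are determined by at most $C$ canonical cores. The argument used for $G_M$ then places every Boolean function of these values in $\Pi_T[Cr_T]$. ∎

*Proof of Theorem 1.* Take $s=1$, and let $\Xi$ consist of the rare scenarios and the idle point $(0,1)$. Then $h=1$, and $N\le3m^T$ for large $m$. Given an imitation of width $n$, take $\theta$ small and let $y(w)$ be as in Lemma 3.

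In case (b), Lemma 1 shows that $F(w)$ is determined by the value of $y(w)$ at the root.

In case (a), regard the cost of a basic solution of either program as a polynomial in the rare probabilities. There are finitely many such polynomials, all of degree at most $D$. For small $\theta$, two which agree at some $p_w$ are identical. Thus $y(w)$ has the same cost polynomial as a basic optimal solution of $P_T(1)$.

Examine the coefficient of the monomial $q_2$. Since all scenarios are integer points, a maximum in (2) depends on the purchases only when its other entries vanish. For the term $\max\{x_1,|\alpha_T+2|\}$ this happens exactly when the last draw is switch 2. For every other term it requires the last draw to be another switch or a vertex; for the final term this is because $\alpha_{T-1}$ never equals 1. The coefficient of $q_2$ is therefore $x_1=F(w)$ plus a constant independent of $w$. In the imitation the same coefficient involves only nodes whose draws are all switch 2 or $(0,1)$, and there are at most $T2^D$ of these.

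In both cases $F\in\Pi_T[r]$, with $r$ given by (5). By (4), $C(n+1)^{T^2}\log N>m^\gamma$. Hence $n\ge N^{\nu}$ for large $m$, with $\nu=\gamma/(2T^3)$. ∎

In Theorem 1 the probabilities vary, whereas in [13] the distributions are fixed and the decision is studied as a function of an observation. The separation can also be put in that form.

Let a real random variable $\xi$ and a planar distribution $\mu$ be given. Consider programs with random right-hand sides and rational coefficients in which $\xi$ is observed before the second stage, and finitely many draws from $\mu$ are observed before each later stage, all observations being independent. No bound is placed on the width or on the number of draws.

Such a program *generates* the rule $f$ if there is a real first-stage decision $a$, for instance an optimal one, with the following property. For every value of $\xi$ the rest of the program is solvable, and in all its optimal solutions the first component of the second-stage decision is $f(\xi)$. Uniqueness is required because a program with zero costs would otherwise make every feasible rule optimal. Let $R_T$ be the set of rules generated by programs with $T$ stages.

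**THEOREM 2.** *There are a random variable $\xi$ with countably many values in $(0,1)$ and a distribution $\mu$ with countable compact support for which these classes of rules, generated by programs with rational coefficients and random right-hand sides, satisfy*

$$R_2\subsetneq R_3\subsetneq R_4\subsetneq\cdots .$$

*Proof.* The inclusions follow by adding an empty last stage. Once $a$ and $\xi=s$ are fixed, what remains of a $(T+1)$-stage program is a $T$-stage program $Q(a,s)$ of the form (1). The first component of its root decision will be called the *output*. Make a list $(Q_j,a_j)$, $j\ge1$, in which every pair with $a$ rational occurs infinitely often. Let $T_j$ be the number of stages of $Q_j$.

Start with $s_0=1$ and the unit mass $\mu_0$ at the origin. At step $j$, the distribution $\mu_j$ is obtained from $\mu_{j-1}$ by moving mass from the origin to the rare scenarios of a tree of depth $T_j$ and scale $s_j$. The parameters are chosen in the following order.

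First choose $m$ so large that (4) holds and that (5), for $Q_j$ and $h=|\operatorname{supp}\mu_{j-1}|$, is less than $m^\gamma$.

Next choose $\theta$ small enough for Lemmas 1 and 3, and so that the rare mass is at most $2^{-j-1}$ for every $w$. This can be done before the scale is known, since the positions of the scenarios affect only right-hand sides.

Then choose $s_j$ so that $s_{j-1}/s_j$ is an even integer exceeding $1+\max|\lambda|$. Take it so small that, for every $w$ and every $i<j$, the following holds.

(7) If $Q_i(a_i,s_i)$ is solvable under both $\mu_{j-1}$ and $p_w$, then each optimal output under $\mu_{j-1}$ is within $2^{-j-1}s_i$ of an optimal output under $p_w$.

To see that this is possible, note that at scale zero the rare scenarios are copies of the origin. An optimal solution for $\mu_{j-1}$ then remains optimal, because averaging any competitor over the copies preserves feasibility and cost. Changing the scale changes only the right-hand side of a finite linear program. The optimal set of such a program is Lipschitz continuous in the Hausdorff metric over those right-hand sides for which it is nonempty [9], and (7) follows.

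Finally choose $w=w_j$, and put $\mu_j=p_{w_j}$. If $Q_j(a_j,s_j)$ is unsolvable for some $p_w$, take such a $w$. Otherwise, Lemma 3 and (4) show that the event "the output of $y(w)$ exceeds $s_j/2$" differs from $F$. Take $w_j$ where they differ, so that some optimal output is at distance at least $s_j/2$ from $s_jF(w_j)$.

Let $\mu$ be the limit of the $\mu_j$, and let $\xi=s_j$ with probability $2^{-j}$. The support of $\mu$ is a compact set of rational points, and the origin retains mass at least $1/2$.

Fix $T\ge1$. Preceded by an empty first stage, $P_T(\xi)$ is a program with $T+2$ stages and integer coefficients. It is solvable for each value of $\xi$, since its expected cost is continuous on a compact product of intervals. Its output at $\xi=s_j$ is unique. To check this, observe that the scenarios introduced before step $j$ have coordinates which are nonzero multiples of $s_{j-1}$, while the origin and the later scenarios have coordinates smaller than $s_j$ in absolute value.

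- If $T_j=T$, all these scenarios are idle, and Lemma 1 gives $x_1=s_jF(w_j)$.
- If $T_j\ne T$, every scenario has $|\beta+(2T+1)s_j|\ge s_j$; for the earlier ones this follows from parity. The shortage charge then does not depend on $x_1$, and switch 2 of step $j$ forces $x_1=0$.

Thus $P_T(\xi)$ generates a rule $f\in R_{T+2}$. Suppose that $f$ is also generated by a $(T+1)$-stage program, with first-stage decision $a$ and remainder $Q$.

Each $Q(a,s_i)$ is feasible under each $\mu_j$, by restriction. Given a recession direction of its feasible set, take its mean in each stage. The result has the same cost and output, and it can be added to an optimal solution under $\mu$. Hence the cost of the direction is nonnegative, and if the cost is zero then so is the output. It follows that $Q(a,s_i)$ is solvable under $\mu_j$, and that the output is bounded on the optimal set. Both conclusions hold for any other feasible right-hand side as well.

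The vector $a$ need not be rational, and must be replaced by one on the list. By Lemma 2, each variable of a basic solution of $Q(a,s)$, under any $\mu_j$, is found from at most $T$ square systems of bounded size. Their matrices come from a finite set, and their right-hand sides involve a bounded number of draws. The variable therefore has the form

$$
\ell(a)+\rho s+\omega. \tag{8}
$$

Here $\ell$ belongs to a finite set of rational linear forms, $\rho$ to a finite set of numbers, and $\omega$ to a compact set $\Omega$ of rational numbers. Indeed, $\Omega$ is a finite union of rational affine images of powers of $\operatorname{supp}\mu$. None of these sets depends on $j$, and $\ell,\rho,\omega$ are determined by the basis and the variable.

Choose $\varepsilon>0$ so that $|\ell(a)+\omega|\ge3\varepsilon$ whenever $\ell(a)$ is irrational and $\omega\in\Omega$. Rational points are dense in a rational affine subspace. Hence there is a rational $a'$ with $\ell(a')=\ell(a)$ when $\ell(a)$ is rational, and $|\ell(a')-\ell(a)|<\varepsilon$ otherwise. Take $i$ with $(Q_i,a_i)=(Q,a')$, so large that $s_i$ and all the numbers $|\rho|s_i$ are less than $\varepsilon$.

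At $s=s_i$, each quantity (8) either is the same for $a$ and $a'$, or has the same sign for both and exceeds $2\varepsilon$ in absolute value for $a$. So $Q(a,s_i)$ and $Q(a',s_i)$ have the same feasible bases and the same optimal bases under every $\mu_j$. In particular, $Q(a',s_i)$ is always solvable.

By the choice of $w_i$ and repeated use of (7), for every $j\ge i$ the program $Q(a',s_i)$ has, under $\mu_j$, an optimal output at distance at least $s_i/4$ from $f(s_i)$. Since the output is bounded on the optimal set, such an output occurs at a vertex, and hence for an optimal basis. That basis gives an optimal solution $y^j$ of $Q(a,s_i)$ whose output is either unchanged or greater than $2\varepsilon>2s_i$. In both cases it is at distance at least $s_i/4$ from $f(s_i)$.

By (8) the $y^j$ are uniformly bounded. A subsequence therefore converges at every node to a solution $y^\infty$ which is feasible under $\mu$. Any competitor feasible under $\mu$ restricts to one feasible under $\mu_j$, and there costs at least as much as $y^j$. Since $\mu_j\le2\mu$ and $\mu_j\to\mu$ at every scenario, dominated convergence shows that $y^\infty$ is optimal under $\mu$. But its output is not $f(s_i)$. This contradiction proves that $f\notin R_{T+1}$. ∎

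It is essential in Theorem 2 that the competing programs use the same distributions. The rule $f$ constructed above extends to $[0,1]$ with $f(0)=0$ and Lipschitz constant at most 2. In the two-facility problem of [13], let the stock be $6\xi$, and let the demands be distributed as $3U+f(U)$ and $3U-f(U)$, with $U$ uniform on $[0,1]$. Equating the two probabilities of shortage shows that the first facility receives $3\xi+f(\xi)$. With a distribution designed for the purpose, three stages thus recover $f$.

Both theorems concern exact reproduction, and their proofs use very unequal probabilities. No claim is made about approximate reformulations or about the best value of $\nu$. A finite $\mu$ makes all the rules piecewise linear, since the later stages can then be written out within the second. Whether Theorem 2 holds for the uniform and triangular distributions of [13] is left open.
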